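# Completing Censored Data in High-Dimensional Linear Regression: A Sharp Sparsity Threshold and the Price of Normal Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Variable selectors for censored linear regression often impute the responses and then proceed as though nothing had been censored. We ask when this can be justified for all procedures at once. A completion scheme maps $n$ censored observations to new responses and a design whose rows are linear combinations of the original rows. Its output should be close in total variation to an uncensored linear model with the same coefficients, and its design should have sparse eigenvalues of order $n$. Let $s$ of the $p$ coefficients be nonzero and put $k=s\log(p\vee n)$. We construct a polynomial-time scheme that succeeds when $k=o(\sqrt n)$. It requires sub-Gaussian covariates, an error hazard that is smooth and not flat on a known interval, and adequate follow-up through that interval. The error law and the covariate-dependent censoring law are otherwise unknown. The output errors can be logistic with a fixed scale, or normal with variance of order $\log k$. When $p\ge n^{1+\eta}$, the condition $k=o(\sqrt n)$ is necessary for any prescribed centered error law with bounded fourth moment. The factor $\log k$ is then also unavoidable, even if the true errors are normal and the censoring time is a known constant. When $p\ge n^5$, the threshold persists if the output error law may depend on the unknown parameters.

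*Key words and phrases:* Accelerated failure time model, Dantzig selector, imputation, Le Cam deficiency, post-selection inference.

## 1. Introduction

Genomic studies of survival record tens of thousands of covariates on a few hundred patients. If the responses were fully observed, a large theory of the sparse linear model would be available. It includes the Dantzig selector (Candès and Tao (2007)), intervals that remain valid after model selection (Berk et al. (2013)), and selection with a controlled false discovery rate (Barber and Candès (2015)).

Imputation is the traditional way to bring such methods to censored outcomes. Buckley and James (1979) replaced each censored response by an estimate of its conditional mean, and Wang et al. (2008) and Johnson (2009) combined this step with penalization. Li, Dicker, and Zhao (2014) passed imputed responses to an adaptive Dantzig selector. Their analysis bounds a "distance" between imputed and true responses, namely $n^{-1}\sum_iX_i(\hat Y_i-Y_i)=O_p(n^{-1/2})$. This gives selection consistency for fixed $p$. It does not give the distribution of a statistic computed from the imputed data, and they left diverging $p$ and the assessment of variability as open problems.

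Subsequent high-dimensional theory has treated one procedure at a time. There are error bounds for penalized censored median regression (Müller and van de Geer (2016)), censored quantile regression (He et al. (2022)), and Tobit likelihood (Jacobson and Zou (2024)). There are also asymptotically normal estimators of a few coefficients in accelerated failure time models (Chai et al. (2019); Okuno et al. (2026)). None of these results allows an arbitrary complete-data method to be applied to censored data. Three questions thus arise: (i) can imputed data be made indistinguishable from an uncensored sample, (ii) how sparse must the model be, and (iii) how much information must be given up?

We answer these questions under the conditions of Section 3. Write $k=s\log(p\vee n)$, where $s$ bounds the number of nonzero coefficients. First, if $k=o(\sqrt n)$, censored data can be converted into an uncensored regression with order $n$ observations, a well-conditioned design, and iid logistic errors, up to a vanishing total variation error. The censoring distribution is never estimated. Second, the threshold $\sqrt n$ is sharp when $p\ge n^{1+\eta}$. For $n^{3/7}\le k\le\sqrt n$, the smallest attainable distance is then of exact order $k/\sqrt n$. Third, normal errors can be obtained with variance of order $\log k$, and no smaller order is possible when $p\ge n^{1+\eta}$. This last obstruction appears under an arbitrarily small fixed amount of censoring.

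The formulation follows Le Cam (1964). Brown and Low (1996), Nussbaum (1996), and Grama and Nussbaum (1998) developed Gaussian approximations of smooth nonparametric experiments, and we borrow localization by sample splitting from that literature. The closest constructions are the maps from Bernoulli to normal observations of Ma and Wu (2015) and Brennan, Bresler, and Huleihel (2018), which also incur logarithmic factors. Lou, Bresler, and Pananjady (2024) extended such maps to known location families. In our problem the source family is unknown, and the lower bounds cover maps that use all observations and the whole design jointly.

Section 2 defines completion schemes, and Section 3 constructs one. Section 4 contains the main theorems. Section 5 gives consequences for inference after selection, and Section 6 discusses limitations. All proofs are in the Appendix.

## 2. Uncensored Linear Regression and Completion Schemes

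We write $\|\cdot\|$ for the Euclidean or operator norm and $\|v\|_0$ for the number of nonzero entries of $v$. The $n\times p$ design matrix is $\mathbf X$, with rows $X_i'$. The letters $c$ and $M$ denote positive constants that may change from line to line, and $a\lesssim b$ means $a\le Mb$. Constants never depend on $n$, $p$, or $s$. Both $p$ and $s\ge1$ may vary with $n$.

### 2.1. The complete-data model

For an $m\times p$ design $\tilde{\mathbf X}$ and a law $Q$ on the line, the uncensored model is

$$\tilde Y=\tilde{\mathbf X}\beta_0+\xi,\qquad \xi_1,\dots,\xi_m\ \text{iid } Q. \tag{2.1}$$

Error bounds for the Dantzig selector use (2.1) only through the size of $\tilde{\mathbf X}'\xi$. Exact tests and post-selection intervals use much more of the law of $\xi$. An imputation meant to serve all of these purposes must reproduce that law.

### 2.2. Completion schemes

A *completion scheme* is a randomized map from the observed data to a pair $(A,\tilde Y)$. Here $A$ is an $m\times n$ matrix with $m\le n$ and $\|A\|\le1$, and $\tilde Y\in\mathbb R^m$. The new design is $\tilde{\mathbf X}=A\mathbf X$. Imputing one response per subject corresponds to $A=I_n$. Since $A$ and $m$ may depend on all the data, deleting, reweighting, differencing, and pooling subjects are also allowed.

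If the data have law $P$ with coefficient $\beta_0$, define

$$\operatorname{dist}(P,Q)=d_{TV}\big\{(\mathbf X,A,\tilde Y),\ (\mathbf X,A,A\mathbf X\beta_0+\xi)\big\}, \tag{2.2}$$

where the entries of $\xi$ are iid $Q$ given $(\mathbf X,A)$. We call the second law in (2.2) the *ideal model*.

A scheme that discards the data can make (2.2) zero. We therefore call a scheme *nondegenerate* over a class of laws if, for some $c_*>0$,

$$\|\tilde{\mathbf X}v\|^2\ge c_*n\|v\|^2\quad\text{for all } v \text{ with } \|v\|_0\le s, \tag{2.3}$$

with probability tending to one uniformly over the class.

## 3. A Completion Scheme for Censored Linear Regression

Let $(X_i,C_i,\epsilon_i)$, $i\le n$, be iid, with $\epsilon_i$ independent of $(X_i,C_i)$ and continuously distributed. Let

$$Y_i=X_i'\beta_0+\epsilon_i,\qquad\|\beta_0\|_0\le s.$$

We observe $X_i$, $Y_i^*=Y_i\wedge C_i$, and $\delta_i=I(Y_i\le C_i)$. The intercept is part of $\epsilon_i$, whose survival and hazard functions are $S$ and $\lambda$. Fix an interval $J=[t_1,t_2]$ and a constant $K\ge1$. Let $\mathcal P_n$ consist of the laws satisfying the following conditions.

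**(C1)** $E\exp\{(v'X_i)^2/K^2\}\le2$ for every unit vector $v$.

**(C2)** $S(t_2)\ge1/K$. On $J$, the hazard and its first three derivatives are bounded by $K$ in absolute value, and $\min(\lambda,|\lambda'|)\ge1/K$.

**(C3)** The event $R_i=\{C_i-X_i'\beta_0\ge t_2\}$ has probability at least $1/K$, and $\operatorname{Cov}(X_i\mid R_i)\succeq I_p/K$.

No moments of $\epsilon_i$ are assumed. The censoring time may depend discontinuously on every covariate, and some covariate values may never yield an event. The scheme uses $K$ and $J$. We take $n$ to be a multiple of six and split the sample into three equal parts.

### 3.1. Initial estimators

Put $e_i(\beta)=Y_i^*-X_i'\beta$ and divide the first part into disjoint pairs $(i,j)$. Let $\hat\beta$ minimize

$$\frac6n\sum_{(i,j)}\Big[\delta_i\{e_j(\beta)-e_i(\beta)\}_++\delta_j\{e_i(\beta)-e_j(\beta)\}_+\Big]+\omega\|\beta\|_1, \tag{3.1}$$

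where $\omega=M_0\{\log(p\vee n)/n\}^{1/2}$ and $M_0$ is a large constant depending on $K$. This linear program is a paired version of the penalized Gehan estimator (Gehan (1965); Cai, Huang, and Tian (2009)). From now on, $e_i=e_i(\hat\beta)$.

The second part is used to estimate $g=\lambda'/\lambda$. Put

$$\rho=\min(1,|J|/8),\qquad J_0=[t_1+2\rho,t_2-2\rho],\qquad b=n^{-1/7}.$$

Fix a smooth symmetric density $H$ supported on $[-1,1]$, and let $H_b(t)=H(t/b)/b$. Let $\hat\Lambda$ be the Nelson–Aalen estimator computed from the $(e_i,\delta_i)$ in the second part. As in Ramlau-Hansen (1983), set $\hat\lambda=H_b*d\hat\Lambda$. Define $\hat g(t)$ as a point of $\{x:K^{-2}\le|x|\le K^2\}$ nearest to $\hat\lambda'(t)/\max\{\hat\lambda(t),1/K\}$.

Finally, let $\hat J$ be the set of $t\in J_0$ for which the fraction of second-part residuals in $[t-b,t+b]$ is at most $4b/|J_0|$. This removes times at which censoring changes the risk set abruptly. Markov's inequality gives $|\hat J|\ge|J_0|/2$.

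### 3.2. Imputation from pairwise comparisons

Let $q$ be the standard logistic or standard normal density, and let $\psi=-q'/q$. Choose $\sigma\ge3K^2$, and let $\psi_\sigma$ be $\psi$ clipped to $[-\sigma/(3K^2),\sigma/(3K^2)]$. Write $Q_\sigma$ for the law with density $q(\cdot/\sigma)/\sigma$.

Divide the third part into disjoint pairs $(i,j)$, and put

$$T=e_i\wedge e_j,\qquad B=\operatorname{sgn}(e_i-e_j).$$

Retain a pair if its smaller residual is uncensored and $T\in\hat J$. For each retained pair, independently draw $Z$ from the density

$$q(z)\Big\{1+\frac{\sqrt2\,B\,\psi_\sigma(z)}{\sigma\,\hat g(T)}\Big\}, \tag{3.2}$$

and output

$$\tilde X=\frac{X_i-X_j}{\sqrt2},\qquad\tilde Y=\tilde X'\hat\beta+\sigma Z. \tag{3.3}$$

The second term in braces is odd in $z$ and at most $1/2$ in absolute value. Hence (3.2) can be sampled by drawing from $q$ and keeping the sign with probability equal to half the expression in braces. The matrix $A$ has orthonormal rows.

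Each imputed response is thus a fitted value plus artificial noise, whose sign is biased by one observed comparison. The bias cancels the error of $\hat\beta$ to first order. Censoring drops out because, given $T$, the odds that one member failed first are a ratio of hazards. This is the identity behind the paired partial likelihood of Holt and Prentice (1974).

## 4. Theoretical Results

We first bound the distance (2.2) for this scheme, and then give lower bounds for all completion schemes.

### 4.1. The distance between imputed and uncensored responses

Throughout this subsection $k\le\sqrt n$, and all statements are uniform over $\mathcal P_n$.

**Lemma 1.** *With probability at least $1-M/n$, we have $\|\hat\beta-\beta_0\|^2\le Mk/n$.*

**Lemma 2.** *There is an event $\mathcal B$ of probability at least $1-M/n$, determined by the first two parts, on which the bound of Lemma 1 holds and for which*

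$$E\Big[1_{\mathcal B}\int_{\hat J}(\hat g-g)^2\Big]\lesssim n^{-4/7}+k/n.$$

**Proposition 1.** *There is $c>0$ such that the following hold with probability tending to one. The number of rows is at least $2cn$. The inequality $\|\tilde{\mathbf X}v\|^2\ge cn\|v\|^2$ holds whenever $\|v\|_0\le cn/\log(p\vee n)$, and it holds for every $v$ if $p\le cn$. In particular, the scheme is nondegenerate.*

**Theorem 1 (Completion).** *The scheme of Section 3 satisfies*

$$\sup_{P\in\mathcal P_n}\operatorname{dist}(P,Q_\sigma)\lesssim\frac{k}{\sqrt n}+\frac{\sqrt k}{n^{2/7}}+\sqrt{k\zeta},$$

*where $\zeta=0$ for logistic $q$ and $\zeta=\exp\{-\sigma^2/(18K^4)\}$ for normal $q$. If $k=o(\sqrt n)$, the distance tends to zero for logistic errors with $\sigma=3K^2$, and for normal errors with $\sigma=6K^2\sqrt{\log k}$.*

The errors of the initial fitted values can have squared length of order $k$, which diverges. Theorem 1 shows that these errors nevertheless leave no detectable trace in the completed sample.

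### 4.2. The sparsity threshold

For the lower bounds, $K$ is sufficiently large in terms of $J$, and the covariates have iid entries uniform on $[-\sqrt3,\sqrt3]$. Let $\mathcal P_n^E$ be the subclass of $\mathcal P_n$ with these covariates in which $e^{\epsilon_i}$ is exponential. The error law is then known up to location.

**Theorem 2 (Sharpness of the threshold).** *Fix $K'<\infty$, and consider any completion scheme that is nondegenerate over $\mathcal P_n^E$.*

*(i) Suppose $p\ge n^{1+\eta}$ for a fixed $\eta>0$. If $Q_n$ has mean zero and fourth moment at most $K'$, then for all large $n$,*

$$\sup_{P\in\mathcal P_n^E}\operatorname{dist}(P,Q_n)\ge c\min(1,k/\sqrt n).$$

*(ii) Suppose $p\ge n^5$. Let $Q_{n,P}$ depend arbitrarily on $P$, with mean zero and fourth moment at most $K'$. If $\sup_{P\in\mathcal P_n^E}\operatorname{dist}(P,Q_{n,P})\to0$, then $k=o(\sqrt n)$.*

**Corollary 1.** *Let $p\ge n^{1+\eta}$. A nondegenerate scheme with logistic errors of fixed scale and uniformly vanishing distance over $\mathcal P_n$ exists if and only if $s\log p=o(\sqrt n)$. For $n^{3/7}\le k\le\sqrt n$, the order $k/\sqrt n$ attained in Theorem 1 is optimal.*

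Censoring is the cause of this threshold. Without it, the differences $(Y_i-Y_j)/\sqrt2$ follow (2.1) exactly, with a known error law, for every $s$. Part (i) uses the detection argument of Ingster, Tsybakov, and Verzelen (2010), together with a censoring mechanism that conceals the signal's contribution to the variance. Part (ii) shows that the missing variance cannot be absorbed into an unspecified error law.

### 4.3. The price of normal errors

Fix $c_0>t_2$. Let $\mathcal P_n^N$ be the subclass of $\mathcal P_n$ with the uniform covariates above, $\epsilon_i\sim N(0,1)$, and $C_i\equiv c_0$. Only $\beta_0$ is unknown.

**Theorem 3 (Necessary variance inflation).** *Suppose $p\ge n^{1+\eta}$ for a fixed $\eta>0$. If a scheme is nondegenerate over $\mathcal P_n^N$ and $\sup_{P\in\mathcal P_n^N}\operatorname{dist}\{P,N(0,\sigma_n^2)\}\to0$, then for all large $n$,*

$$\sigma_n^2\ge c\log(k\wedge n),$$

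*where $c$ depends only on $\eta$, $c_0$, and $c_*$.*

This matches Theorem 1 whenever $k=o(\sqrt n)$. Without censoring, $\sigma_n=1$ is attainable. With any finite $c_0$, however large, no imputation restores the normal linear model with a bounded variance.

The reason is that very large normal responses would single out a group of subjects with high mean values. A censored sample cannot identify such a group, because the evidence that one subject can give for a high mean is bounded. A scheme could try to borrow evidence across subjects through the design. Lemma 3 in the Appendix shows that this fails when there are many irrelevant covariates.

## 5. Inference after Selection and Tuning

Total variation controls every bounded loss. Hence a procedure needs no separate censored-data analysis, even if it involves data-driven weights or tuning.

**Corollary 2 (Transfer).** *Let $k=o(\sqrt n)$, and use either version of the scheme in Theorem 1. For any randomized procedure based on $(\tilde{\mathbf X},\tilde Y)$ and any loss with values in $[0,1]$, the risk differs by $o(1)$ from its value in the ideal model. This is uniform over procedures, losses, and $\mathcal P_n$. For the normal version, the following hold in particular.*

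*(i) Let a set $\mathcal T$, with $\tilde{\mathbf X}_{\mathcal T}$ of full column rank, be chosen from the completed data by any rule, such as an adaptive Dantzig selector tuned by generalized cross-validation. The known-variance intervals of Berk et al. (2013) at level $1-\alpha$ cover all coordinates of*

$$(\tilde{\mathbf X}_{\mathcal T}'\tilde{\mathbf X}_{\mathcal T})^{-1}\tilde{\mathbf X}_{\mathcal T}'\tilde{\mathbf X}\beta_0$$

*with probability at least $1-\alpha-o(1)$. This target is $\beta_{0,\mathcal T}$ whenever $\mathcal T$ contains the true model.*

*(ii) If $p\le cn$, with $c$ as in Proposition 1, the knockoff+ filter of Barber and Candès (2015) at level $\alpha$ has false discovery rate at most $\alpha+o(1)$.*

The two cited guarantees hold without the $o(1)$ in the fixed-design normal model, the second when $m\ge2p$ and the design has full rank. The corollary therefore follows from Theorem 1 and Proposition 1. No lower bound on the nonzero coefficients is needed.

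## 6. Discussion

Our results concern orders of magnitude. The scheme splits the sample, extracts one comparison per pair, and uses conservative constants that depend on $K$ and $J$. We make no claim of efficiency or of good performance in small samples. The largest fraction of information that a completion can retain is unknown.

The lower bounds concern designs of the form $A\mathbf X$, with validity required jointly with $(\mathbf X,A)$. We have not optimized the exponent in $p\ge n^5$. The proof of Theorem 2 uses covariate-dependent censoring, so it leaves open whether the threshold can be exceeded under purely administrative censoring with an unknown error law. Theorem 3 shows that the logarithmic price of normal errors would remain.

## Appendix: Proofs

Throughout, $n$ is sufficiently large.

### A.1. Proof of Lemma 1

We use the convexity argument of van de Geer (2008). Write $\beta=\beta_0+h$. For a pair $(1,2)$, let $\ell_h$ be its term in (3.1), and put $d=(X_2-X_1)'h$. Then $\ell_h$ is a convex 1-Lipschitz function of $d$.

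Condition on the covariates and censoring times. Put $c_i=C_i-X_i'\beta_0$ and $\epsilon_i^*=\epsilon_i\wedge c_i$. The conditional mean of $\ell_h-\ell_0$ has right derivative

$$P(\delta_2=1,\ \epsilon_1^*+d\ge\epsilon_2)-P(\delta_1=1,\ \epsilon_2^*>\epsilon_1+d).$$

At $d=0$, both terms equal $P(\epsilon_2<\epsilon_1,\ \epsilon_2<c_1\wedge c_2)$. On $R_1\cap R_2$, for $d>0$, the derivative is at least

$$P(\epsilon_1,\epsilon_2\in J,\ \epsilon_1<\epsilon_2\le\epsilon_1+d)\ge c\min(d,1),$$

because the error density is at least $K^{-2}$ on $J$. The case $d<0$ is symmetric. Thus

$$\mathcal E(h):=E(\ell_h-\ell_0)\ge c\{E(d^21_{R_1\cap R_2})-Ed^4\}.$$

By (C3), the first expectation is at least $2K^{-3}\|h\|^2$. By (C1), the second is $O(\|h\|^4)$. This gives a quadratic lower bound near zero, and convexity extends it to

$$\mathcal E(h)\ge c\min(\|h\|^2,\|h\|). \tag{A.1}$$

Let $V_r$ be the supremum over $\|h\|_1\le r$ of the absolute difference between the sample mean of $\ell_h-\ell_0$ and $\mathcal E(h)$. Symmetrization and the contraction inequality (Ledoux and Talagrand (1991, Theorem 4.12)) give, with independent random signs $\varepsilon_{ij}$ and any $t>0$,

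$$Ee^{tV_r}\le E\exp\Big\{4tr\Big\|\frac6n\sum\varepsilon_{ij}(X_i-X_j)\Big\|_\infty\Big\}\le2p\,e^{Mt^2r^2/n}.$$

For $M_0$ large, it follows that $V_r\le\omega r/2$ with probability at least $1-2/n$.

On this event, suppose $\|h\|_1\le r$ and the objective (3.1) at $\beta_0+h$ is no larger than at $\beta_0$. Then

$$\mathcal E(h)+\omega\|h\|_1\le\frac{\omega r}2+2\omega\sqrt s\|h\|\le\frac{\omega r}2+\frac{\mathcal E(h)}2+M_1s\omega^2,$$

where the last step uses (A.1) and $\omega\sqrt s\to0$. With $r=4M_1s\omega$, we obtain $\mathcal E(h)/2+\omega\|h\|_1\le3\omega r/4$. No such $h$ has $\|h\|_1=r$, so by convexity every minimizer lies inside the ball. Hence $\mathcal E(\hat\beta-\beta_0)\lesssim s\omega^2$, and (A.1) completes the proof. ∎

### A.2. Proof of Lemma 2

Condition on a first part for which $\tau^2:=\|\hat\beta-\beta_0\|^2\le Mk/n$. Put $\Delta_i=X_i'(\beta_0-\hat\beta)$. Since $k\le\sqrt n$, (C1) gives, for subjects outside the first part,

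$$P(|\Delta_i|>\rho)\le2e^{-c\sqrt n}. \tag{A.2}$$

Include in $\mathcal B$ the event that $|\Delta_i|\le\rho$ throughout the second part, and condition on it. The subjects remain iid, $\epsilon$ remains independent of $(X,C)$, and $E\Delta^2\lesssim\tau^2$.

For $t\in[t_1+\rho,t_2-\rho]$, we have $y(t):=P(e\ge t)\ge1/(2K^2)$. The cause-specific hazard of the observed residual is

$$\bar\lambda(t)=E\{\lambda(t-\Delta)I(e\ge t)\}/y(t).$$

While the risk set is nonempty, $d\hat\Lambda-\bar\lambda\,dt$ is a martingale increment with expected quadratic variation $O(dt/n)$. Include in $\mathcal B$ the event that the risk set at $t_2-\rho$ is nonempty; it fails with probability at most $e^{-cn}$. The martingale parts of $\hat\lambda(t)$ and $\hat\lambda'(t)$ then have mean squares $O(n^{-1}b^{-3})$. By (C2), the squared smoothing biases of $H_b*\lambda$ and its derivative are $O(b^4)$. Both orders equal $n^{-4/7}$.

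It remains to control

$$r(t)=\bar\lambda(t)-\lambda(t)=E[\{\lambda(t-\Delta)-\lambda(t)\}I(e\ge t)]/y(t).$$

Clearly $|r|\lesssim\tau$. Put $G_t=\{|e-t|\le b\}$. The derivative of $\lambda(t-\Delta)-\lambda(t)$ is at most $K|\Delta|$ in absolute value. Therefore, for $|u-t|\le b$,

$$|r(u)-r(t)|\lesssim b\tau+E(|\Delta|1_{G_t})+\tau P(G_t).$$

By the Dvoretzky–Kiefer–Wolfowitz inequality, $P(G_t)\le Mb$ for all $t\in\hat J$, except with probability $2e^{-cnb^2}$. Include this event in $\mathcal B$ as well. Since $\int H_b'=0$ and $\int|H_b'|\lesssim1/b$, the Cauchy–Schwarz inequality gives

$$|(H_b'*r)(t)|^2\lesssim\tau^2+b^{-1}E(\Delta^21_{G_t}),\qquad t\in\hat J.$$

The integral of the right side over $\hat J$ is $O(\tau^2)$, because $\int1_{G_t}dt=2b$. Finally, $K^{-2}\le|g|\le K^2$ and $\lambda\ge1/K$ imply $|\hat g-g|\lesssim|\hat\lambda-\lambda|+|\hat\lambda'-\lambda'|$. ∎

### A.3. Proofs of Proposition 1 and Theorem 1

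Condition on the first two parts, and work on $\mathcal B$. Consider a third-part pair with $|\Delta_i|,|\Delta_j|\le\rho$, and put $\hat c_i=C_i-X_i'\hat\beta$. Given its covariates and censoring times, the subdensity of $T$ on the event that the pair is retained and $B=1$ is

$$I(t\in\hat J,\ t<\hat c_i\wedge\hat c_j)\,S(t-\Delta_i)S(t-\Delta_j)\,\lambda(t-\Delta_j). \tag{A.3}$$

For $B=-1$, the last factor is $\lambda(t-\Delta_i)$.

*Proposition 1.* On $R_i\cap R_j$, (A.3) shows that the conditional retention probability is at least $2|\hat J|/K^3\ge c$. Let $U=\tilde X$ for a retained pair and $U=0$ otherwise. By (C1), (C3), and (A.2), every unit vector $v$ satisfies

$$E(v'U)^2\ge c\big[E\{(v'\tilde X)^21_{R_i\cap R_j}\}-o(1)\big]\ge c'.$$

The $n/6$ vectors $U$ are conditionally iid and uniformly sub-Gaussian. Fix a set of $r$ coordinates, and let $r+u\le n$. With probability at least $1-2e^{-u}$, the empirical second-moment matrix on these coordinates is within $M\sqrt{(r+u)/n}$ of its mean in operator norm (Vershynin (2012, Remark 5.40)). Take $u=2cn$ with $c$ small. A union bound over the at most $e^{cn}$ maximal supports gives both eigenvalue claims. The bound on $m$ is a binomial tail bound.

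*Theorem 1.* Let $\mathcal G$ be generated by the first two parts, all $(X_i,C_i)$, the set of retained pairs, and their values of $T$. Then $(\mathbf X,A)$ is $\mathcal G$-measurable. Let $\mathcal B'\in\mathcal G$ be the intersection of $\mathcal B$ with the event that $|\Delta_i|\le\rho$ throughout the third part. Its probability is at least $1-M/n$.

Given $\mathcal G$, the signs $B$ are independent. On $\mathcal B'$, (A.3) gives

$$E(B\mid\mathcal G)=\tanh\Big\{\frac{\log\lambda(T-\Delta_j)-\log\lambda(T-\Delta_i)}2\Big\}=\frac{g(T)(\Delta_i-\Delta_j)}2+O(\Delta_i^2+\Delta_j^2).$$

The draws $Z$ are therefore conditionally independent with densities $q(1+\vartheta\psi_\sigma)$, where $\vartheta=\sqrt2E(B\mid\mathcal G)/\{\sigma\hat g(T)\}$. By (3.3), the ideal model is obtained by replacing these densities with $q(z-u)$, where $u=(\Delta_i-\Delta_j)/(\sqrt2\sigma)$. We have $|u|\le1$ and

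$$|\vartheta-u|\lesssim|\Delta_i-\Delta_j|\,|\hat g(T)-g(T)|+\Delta_i^2+\Delta_j^2.$$

For both choices of $q$,

$$\int\Big\{\frac{q(z-u)}{q(z)}-1-u\psi(z)\Big\}^2q\,dz\lesssim u^4,\qquad\int(\psi-\psi_\sigma)^2q\le\zeta,\qquad\int\psi_\sigma^2q\le1.$$

For the logistic density, these follow from $|\psi|\le1$ and $|q''|\le q$. For the normal density, the first integral is $e^{u^2}-1-u^2$, and the second is at most $e^{-L^2/2}$ with $L=\sigma/(3K^2)$.

Since $1+\vartheta\psi_\sigma\ge1/2$, the chi-squared divergence of the ideal density from the actual one is at most a constant times $u^4+u^2\zeta+(\vartheta-u)^2$. By (A.3), the subdensity of $T$ on retention is at most $2K$. Lemmas 1 and 2 thus bound the expected sum of these divergences on $\mathcal B'$ by a constant times

$$n(k/n)^2+k\zeta+k(n^{-4/7}+k/n).$$

Kullback–Leibler divergence is additive and is bounded by chi-squared divergence. Pinsker's inequality given $\mathcal G$, followed by Jensen's inequality, proves the theorem. ∎

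### A.4. A prior and a decoupling lemma

Let $\gamma=\min\{1/40,\ \eta/(12+12\eta)\}$, with $\eta=4$ in Theorem 2(ii). Then $p^{1-6\gamma}\ge n^{1+\eta/2}$. Put

$$k_0=\min(\gamma k,\sqrt n)\ \text{ for Theorem 2},\qquad k_0=\min(\gamma k,n^\gamma)\ \text{ for Theorem 3}.$$

In both cases $k_0\to\infty$. From now on, set

$$s_0=\Big\lceil\frac{k_0}{\gamma\log p}\Big\rceil,\qquad N=\lfloor p/s_0\rfloor,\qquad\tau^2=\frac{k_0}n,\qquad a^2=\frac{\tau^2}{s_0}.$$

Then $s_0\le\min(s,k_0)$ and $na^2\le\gamma\log p$.

Form $s_0$ disjoint blocks of $N$ coordinates. Choose one coordinate uniformly from each block, independently, and let $\beta_0$ equal $a$ at these coordinates and zero elsewhere. Thus $n\|\beta_0\|^2=k_0$. The entries of $\mu=\mathbf X\beta_0$ are iid and symmetric, with variance $\tau^2$. Every fixed moment of $\mu_i/\tau$ is bounded, and

$$\|\mu\|_\infty\le\sqrt{3k_0s_0/n}\to0.$$

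We use two models. *Model N* is that of Theorem 3. For *Model E*, put $\theta(x)=e^{-x}/Ee^{-\mu_1}$, so that $E\theta(\mu_i)=1$. Given $\mathbf X$ and $\beta_0$, let $e^{Y_i}$ and $e^{C_i}$ be independent exponentials with rates $\theta(\mu_i)$ and $2-\theta(\mu_i)$. Then $e^{Y_i^*}$ is exponential with rate 2 and is independent of $\delta_i\sim\text{Bernoulli}\{\theta(\mu_i)/2\}$.

Both models satisfy (C1) and (C2). They satisfy (C3) because $P(R_i\mid X_i)$ is bounded below.

In either model, the law $P_x$ of $O_i=(Y_i^*,\delta_i)$ depends only on $x=\mu_i$. For $x$ and $x'$ near zero,

$$\chi^2(P_{x'}\,\|\,P_x)\le2(x'-x)^2. \tag{A.4}$$

This is a Bernoulli calculation in Model E. In Model N, it follows from the uncensored normal formula by data processing.

In the *decoupled model*, the scheme receives $(\mathbf X^\dagger,O)$ in place of $(\mathbf X,O)$, where $\mathbf X^\dagger$ is an independent copy of $\mathbf X$. Given the scheme's input and output, the $\mu_i$ are then independent, and each has its conditional law given $O_i$.

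**Lemma 3.** *Let $\mathcal F$ be a linear space of dimension $v$ of functions on $\mathbb R^n$, containing the constants. Let $\hat f\in\mathcal F$ be chosen by a randomized rule from a design and $O$. The probabilities of $\{\hat f(\mu)>0\}$ in the actual and decoupled models differ by at most $Ms_0^{3/2}v^{1/2}p^{\gamma-1/2}$.*

*Proof.* Replace the blocks shown to the rule by their independent copies, one at a time. Columns outside the blocks can be replaced without changing any law.

At a given step, condition on the randomization, on all columns and copies outside the current block, and on the indices chosen in the other blocks. Their contribution $\nu$ to $\mu$ is then fixed. Let $V_1,\dots,V_N$ be the columns shown in the current block, and let $L(o\mid\mu)$ be the density of $O$. Before replacement, the probability in question is

$$E\int\frac1N\sum_{j=1}^NL(o\mid\nu+aV_j)\,I\{\hat f_{V,o}(\nu+aV_j)>0\}\,do.$$

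After replacement, the average over $j$ becomes an expectation over a further independent column $V_0$.

The sets $\{f>0\}$, $f\in\mathcal F$, have VC dimension at most $v$. For a fixed function $G$ multiplied by indicators from such a class, the expected uniform deviation of an average of $N$ iid terms is at most $M(vEG^2/N)^{1/2}$ (van der Vaart and Wellner (1996, Theorems 2.6.4 and 2.14.1)). The change in probability is therefore at most

$$M\sqrt{v/N}\int\{EL(o\mid\nu+aV_0)^2\}^{1/2}do.$$

By Cauchy–Schwarz and (A.4), the integral is at most

$$\Big\{E\int\frac{L(o\mid\nu+aV_0)^2}{L(o\mid\nu)}do\Big\}^{1/2}\le(1+2a^2)^{n/2}\le p^\gamma.$$

Sum over the $s_0$ blocks and use $N\ge p/(2s_0)$. ∎

Below, $\Gamma=A'A$, so that $0\preceq\Gamma\preceq I_n$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

### A.5. Proof of Theorem 2(i)

Let $P_0$ be Model E with $\beta_0=0$ and $\theta\equiv1$. For a fixed $\beta_0$ from the prior, the likelihood ratio relative to $P_0$ is

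$$\prod_i[1+(2\delta_i-1)\{\theta(\mu_i)-1\}].$$

Suppose two supports share $r$ coordinates, and let $\theta,\theta'$ be the corresponding rates for one subject. The $P_0$-expectation of the product of their likelihood ratios is $(E\theta\theta')^n$. With $V$ uniform on $[-\sqrt3,\sqrt3]$,

$$E\theta\theta'=\{Ee^{-2aV}/(Ee^{-aV})^2\}^r\le e^{6a^2r}.$$

For two independent draws from the prior, $r$ is Binomial$(s_0,1/N)$. The chi-squared divergence of the mixture from $P_0$ thus satisfies

$$1+\chi^2\le(1+p^{6\gamma}/N)^{s_0}\le\exp(2k_0^2n^{-1-\eta/2}).$$

Hence their total variation distance is $\varepsilon'=o(k_0/\sqrt n)$.

Let $\varepsilon$ be the supremum in the theorem. The ideal laws of $(m,\tilde Y)$ under $P_0$ and under the mixture are within $2\varepsilon+\varepsilon'$ of each other. So are the two laws of $m$. Since the law of $\xi$ depends only on $m$, it follows that under the mixture

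$$d_{TV}\{(m,A\mu+\xi),(m,\xi)\}\le4\varepsilon+2\varepsilon'. \tag{A.5}$$

Let $\varsigma^2$ be the variance of $Q_n$, and put $U=(\|\xi\|^2-m\varsigma^2)/\sqrt n$. Use the test function $\Phi\{(\|y\|^2-m\varsigma^2)/\sqrt n\}$. The left side of (A.5) is then at least

$$E\{\Phi(U+\|A\mu\|^2/\sqrt n)-\Phi(U)\}-2E|\xi'A\mu|/\sqrt n.$$

By (2.3), $\|A\mu\|^2\ge c_*k_0$ with probability tending to one. Given $(\mu,A)$, Chebyshev's inequality gives $|U|\le2\sqrt{K'}$ with probability at least $3/4$. The first term is therefore at least $ck_0/\sqrt n$. The second is at most $2\varsigma\sqrt{k_0/n}=o(k_0/\sqrt n)$. Thus $\varepsilon\ge c'k_0/\sqrt n$. ∎

### A.6. Proof of Theorem 2(ii)

Suppose the distance tends to zero but $k/\sqrt n$ does not. Pass to a subsequence on which $c\sqrt n\le k_0\le\sqrt n$, and use Model E. For $v\le n^3+1$, the bound in Lemma 3 is $O(p^{\gamma-1/20})=o(1)$.

Define

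$$h(x)=x^2/\tau^2-1-\kappa\{\theta(x)-1\},\qquad\kappa=\frac{E[\mu_1^2\{\theta(\mu_1)-1\}]}{\tau^2\operatorname{Var}\theta(\mu_1)},$$

and put $h_i=h(\mu_i)$. Since $\theta(x)-1=-x+O(x^2+\tau^2)$ and $\mu_1$ is symmetric, $\kappa=O(1)$. Thus every fixed moment of $h_i$ is bounded.

The conditional law of $\mu_i$ given $O_i$ has density $\theta$ or $2-\theta$ relative to its marginal law. Both densities are uniformly $1+o(1)$. Write $\bar\mu_i=E(\mu_i\mid O_i)$ and $\mu_i^\circ=\mu_i-\bar\mu_i$. Then

$$E(h_i\mid O_i)=0,\qquad|\bar\mu_i|\lesssim\tau^2,\qquad E\{h_i(\mu_i^\circ)^2\mid O_i\}\ge\tau^2/2. \tag{A.6}$$

The first identity follows from the choice of $\kappa$. The last bound uses $\operatorname{Var}(\mu_1^2/\tau^2)=2-1.2/s_0\ge0.8$.

*Step 1: the output cannot predict $h_i$.* Let $w\in\mathbb R^n$ be a function of $(A,\tilde Y)$ with $\|w\|^2\le Ln$, for a fixed $L$. In the decoupled model, $n^{-1/2}\sum w_ih_i$ has mean zero and second moment $O(L)$. By Lemma 3, its distribution function in the actual model differs from this one by a uniform $o(1)$. Hence, in the actual and ideal models, this variable is tight and each of its weak limits has mean zero.

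*Step 2: a lower bound.* Put $y=\Gamma\mu$. We claim that, for some $c_1>0$,

$$\sum_ih_iy_i^2\ge c_1\sqrt n\quad\text{with probability tending to one}. \tag{A.7}$$

Work first in the decoupled model, conditionally on the input and output. Write $y=\bar y+y^\circ$ with $y^\circ=\Gamma\mu^\circ$. Then $\|\bar y\|^2\lesssim n\tau^4\le1$. The Marcinkiewicz–Zygmund inequality gives $E(y_i^\circ)^8\lesssim\tau^8$. Put $F=\sum h_i(y_i^\circ)^2$. We have

$$E\Big|\sum h_iy_i^2-F\Big|\lesssim\tau\|\bar y\|_1+\|\bar y\|^2\lesssim n^{1/4}.$$

By independence and (A.6),

$$EF=\sum_i\Gamma_{ii}^2E\{h_i(\mu_i^\circ)^2\}\ge\frac{\tau^2(\operatorname{tr}\Gamma)^2}{2n}.$$

Resample $\mu_j$, changing it by $d_j$, and mark the new quantities with a tilde. The change in $F$ is

$$(\tilde h_j-h_j)(\tilde y_j^\circ)^2+2d_j\sum_i\Gamma_{ij}h_iy_i^\circ+d_j^2\sum_i\Gamma_{ij}^2h_i.$$

The first and third terms have mean squares $O(\tau^4)$, since $\sum_i\Gamma_{ij}^2\le1$. As $|d_j|\le1$ and $\|\Gamma\|\le1$, the squares of the middle terms sum over $j$ to at most $4\sum_ih_i^2(y_i^\circ)^2$. The Efron–Stein inequality gives $\operatorname{Var}F\lesssim n\tau^2\le\sqrt n$. Consequently,

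$$\sum h_iy_i^2\ge\tau^2(\operatorname{tr}\Gamma)^2/(2n)-n^{1/3}$$

with probability tending to one. Lemma 3, applied to the span of $1$ and the functions $h(\mu_i)\mu_j\mu_l$, transfers this statement to the actual model.

Averaging (2.3) over the coordinate vectors gives $c_*n\le\operatorname{tr}(\Gamma)\|\mathbf X\mathbf X'/p\|$. The last norm tends to one in probability, because the expected squared Frobenius norm of $\mathbf X\mathbf X'/p-I_n$ is at most $n^2/p$. This proves (A.7).

*Step 3: in the ideal model, the output does predict $h_i$.* Let $\varsigma^2$ be the variance of $Q_{n,P}$. Put

$$\hat\varsigma^2=\|\tilde Y\|^2/(m\vee1),\qquad W=A'\tilde Y=y+A'\xi,\qquad w_i=W_i^2-\hat\varsigma^2\Gamma_{ii}.$$

With probability tending to one, $m\ge\operatorname{tr}\Gamma\ge cn$. Also $\|\mu\|^2=O_p(\sqrt n)$. Hence $\hat\varsigma^2-\varsigma^2=o_p(1)$. Since $E(A'\xi)_i^4\lesssim1$, we also have $\|w\|^2=O_p(n)$. Now

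$$\sum w_ih_i=\sum h_iy_i^2+D+(\varsigma^2-\hat\varsigma^2)\sum\Gamma_{ii}h_i,$$

where

$$D=2\sum h_iy_i(A'\xi)_i+\xi'A\operatorname{diag}(h_i)A'\xi-\varsigma^2\sum h_i\Gamma_{ii}.$$

By Step 1, the last term in the first display is $o_p(\sqrt n)$.

Given $(\beta_0,\mathbf X,A)$, the variable $D$ has mean zero and variance at most $M(\max_ih_i^2\|\mu\|^2+\sum h_i^2)$. Since $\max_ih_i^2=O_p(n^{1/4})$, the law of large numbers bounds this variance by $M_2n$ on an event $G_1$ that depends only on $\mu$ and has probability tending to one.

Fix $\varepsilon>0$, and choose $L$ so that $G_2=\{\|w\|^2\le Ln\}$ has probability at least $1-\varepsilon$. By (A.7),

$$1_{G_2}n^{-1/2}\sum w_ih_i\ge1_{G_2}(c_1+1_{G_1}D/\sqrt n)-o_p(1).$$

The main term on the right is bounded in $L^2$. Its mean is at least $c_1(1-\varepsilon)-\sqrt{M_2\varepsilon}$, which is positive for small $\varepsilon$. Take a joint weak limit along a subsequence. The limit of the left side then has positive mean, contradicting Step 1 applied to $1_{G_2}w$. ∎

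### A.7. Proof of Theorem 3

Use Model N. By adding independent normal noise, we may replace $\sigma_n$ with $\sigma=\max(\sigma_n,1)$. With an independent $Z\sim N(0,I_n)$, put

$$W=A'\tilde Y/\sigma+(I_n-\Gamma)^{1/2}Z,\qquad\mathcal I=\{i:W_i>z\},$$

where $1-\Phi(z)=\pi:=k_0^{-1/4}$. We bound $\sum_{\mathcal I}\mu_i$ from both sides.

*Lower bound.* In the ideal model, given $(\beta_0,\mathbf X,A)$, we have $W\sim N(y,I_n)$ with $y=\Gamma\mu/\sigma$. Here $\|y\|^2\le\|\mu\|^2=O_p(k_0)$. The conditional variance of $\sum_{\mathcal I}\mu_i$ is at most $\|\mu\|^2$, and its conditional mean is

$$\pi\sum_i\mu_i+\phi(z)\,\mu'y+O(\|\mu\|_\infty\|y\|^2).$$

The first term is $O_p(\sqrt{k_0})$, and the last is $O_p(k_0^2/\sqrt n)=o_p(1)$. By (2.3), $\mu'y\ge c_*k_0/\sigma$ with probability tending to one. Since $\phi(z)\ge z\pi$,

$$\sum_{\mathcal I}\mu_i\ge c_*zk_0^{3/4}/\sigma-O_p(\sqrt{k_0}). \tag{A.8}$$

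Similarly, $|\mathcal I|\le n\pi+\|y\|_1+O_p(\sqrt n)$. Hence $|\mathcal I|\le2n\pi$ with probability tending to one. Both conclusions hold in the actual model, because the distance (2.2) tends to zero.

*Upper bound.* The derivative in $x$ of the log likelihood of $O_i$ is $Y_i-x$ for an uncensored subject. For a censored subject, it is the normal hazard at $c_0-x$. For $|x|\le1$, both are bounded above by a positive constant $B_0$ depending only on $c_0$.

The conditional law of $\mu_i$ given $O_i$ is therefore dominated, in likelihood ratio order, by its marginal law tilted by $e^{B_0x}$. By symmetry,

$$E(\mu_i\mid O_i)\le\frac{E\{\mu_1\sinh(B_0\mu_1)\}}{Ee^{B_0\mu_1}}\le2B_0\tau^2.$$

Also $E\sum_i\operatorname{Var}(\mu_i\mid O_i)\le k_0$. In the decoupled model, Chebyshev's inequality gives

$$P\Big(\sum_{\mathcal I}\mu_i>2B_0\tau^2|\mathcal I|+k_0^{2/3}\Big)\le k_0^{-1/3}.$$

Apply Lemma 3 to affine functions. Its bound is $O(n^{1/2}p^{5\gamma/2-1/2})=o(1)$, so this probability also tends to zero in the actual model. With probability tending to one, therefore,

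$$\sum_{\mathcal I}\mu_i\le4B_0k_0^{3/4}+k_0^{2/3}.$$

Comparison with (A.8) gives $\sigma\ge c_*z/(5B_0)$ for large $n$. Finally, $z^2\sim\frac12\log k_0$ and $\log k_0\ge c\log(k\wedge n)\to\infty$. Hence $\sigma=\sigma_n$ eventually, and the theorem follows. ∎
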